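# Rewiring excitable network attractors by time constants alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** An excitable network attractor (ENA) describes a recurrent neural network by a directed graph, whose vertices are stable equilibria and whose edges are the transitions that small perturbations can cause. Known realisations write this graph into the connection weights. We ask how much of the graph the weights determine when the time constants of the cells, which move no equilibrium, are left free. For each $N$ we construct one weight matrix that realises every loop-free directed graph on $N$ vertices, with any prescribed small excitability thresholds, by choice of time constants only. At the other extreme, every such graph has a realisation that holds for all time constants. Both realisations are almost complete up to an amplitude independent of the thresholds. Finally, we show that a family of graphs is the family carried by some weight matrix, on equilibria that remain stable, if and only if it is connected under inclusion.

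*Keywords:* Excitable network attractor, Neural network, Time constants, Almost complete

## 1. Introduction

A common way to interpret a recurrent neural network is to locate its stable equilibria and find which of them can be reached from which by a small input [2,3]. The result is an excitable network attractor (ENA). Its graph lists the possible transitions, and its excitability thresholds give the size of perturbation that each one needs.

We study ENAs in the input-free continuous time recurrent neural network (CTRNN)

$$\tau_i\dot x_i=-x_i+\sum_{j=1}^n w_{ij}\phi(x_j),\qquad i=1,\dots,n. \tag{1}$$

This model has three ingredients: the activation function $\phi$, the weight matrix $W$ and the time constants $\tau\in(0,\infty)^n$. Ashwin and Postlethwaite [5] realised a large class of graphs with arbitrarily small thresholds by choosing $\phi$ and $W$. Fadera and Ashwin [1] fixed $\phi$ and chose only $W$. Realisations in other vector fields [4,6] also encode the graph in the coupling.

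The third ingredient has no effect on the set of equilibria, although it can affect their stability [7]. Time constants are known to matter for learning [8], and rearranging them at fixed weights has been reported to change what a network computes [9]. In [1] they are set to one, on the grounds that a change of coordinates removes them. We show that this reduction fails: slowing down one cell can delete an edge from the realisation in [1]. This raises the question of which graphs a single weight matrix can carry as $\tau$ varies. To our knowledge it has not been considered before.

We give three answers, all for the activation function of [1].

- One matrix with $3N^2-2N+1$ cells carries every loop-free graph on the same $N$ equilibria. Its time constants set all sufficiently small thresholds exactly and independently.
- Every loop-free graph, with any sufficiently small thresholds, is carried by a matrix for which the time constants change neither the graph nor those thresholds.
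- A family of graphs is exactly the family carried by some matrix, on equilibria that are stable for all $\tau$, if and only if it is connected under inclusion.

The first two realisations are almost complete at all amplitudes up to an absolute constant. In [1], almost completeness is obtained for amplitudes within a factor $\sqrt2$ of the threshold. Our networks use more cells than the $N$ that suffice in [1,5] for admissible graphs and equal time constants.

The construction borrows several classical ideas. Thresholds are tuned by fast excitation with slow inhibition [10,11], placed at a canard point [12]. Transitions are organised as in speed-independent circuits [13], with a mutual exclusion element [14] that we analyse using Hopfield's energy [15]. Lateral inhibition was proposed as a route to almost completeness in [1,5].

## 2. Background

A *graph* is a set of ordered pairs $(i,j)$ of distinct elements of $\{1,\dots,N\}$. Two-cycles and $\Delta$-cliques are allowed. Throughout, $\phi$ is the smooth function $\phi_S$ of [1]. It equals $0$ for $x\le\frac14$ and $1$ for $x\ge\frac34$, and

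$$\phi\left(\tfrac12+u\right)=\tfrac12+\psi(u),\qquad \psi(u)=\tfrac12\tanh\frac{8u}{1-16u^2}\quad\text{for }|u|<\tfrac14. \tag{2}$$

It is strictly convex on $[\frac14,\frac12]$, and $0\le\phi'\le4$.

The next two definitions follow [1,4,16]. Let $\xi_1,\dots,\xi_N$ be distinct equilibria of (1), with basins $W^s(\xi_i)$, and let $B_\delta(\xi_i)$ denote the open Euclidean ball.

**Definition 2.1.** There is an *excitable connection* of amplitude $\delta$ from $\xi_i$ to $\xi_j$ if $B_\delta(\xi_i)$ meets $W^s(\xi_j)$. Its *threshold* $\delta_{th}^{ij}$ is the distance from $\xi_i$ to $W^s(\xi_j)$. The forward orbits of these intersections form the ENA at amplitude $\delta$, which *realises* the graph

$$G(\tau,\delta)=\{(i,j): i\ne j,\ \delta^{ij}_{th}<\delta\}.$$

**Definition 2.2.** The realisation is *almost complete* if, for each $i$, almost every point of $B_\delta(\xi_i)$ tends to $\xi_i$ or to some $\xi_j$ with $(i,j)\in G(\tau,\delta)$.

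We want the time constants to change the edges while leaving the vertices intact.

**Definition 2.3.** An equilibrium of (1) is a *permanent sink* if it is linearly stable for every $\tau\in(0,\infty)^n$.

The following example, proved in Appendix A, shows that the edges can depend on $\tau$. It does not concern the case of equal time constants in [1, Theorem 3.1].

**Proposition 2.4.** *Let $W$ be the matrix that [1] assigns to the admissible graph $\{(1,2),(1,3),(2,4),(4,3)\}$ at a sufficiently small amplitude. If $\tau_2=\tau_3=\tau_4=1$ and $\tau_1$ is sufficiently large, then $\delta^{12}_{th}\ge 1/100$.*

In Section 3 we construct networks whose thresholds are known for all $\tau$, and in Section 3.1 we prove that they are almost complete. Section 4 characterises the families of graphs carried by one matrix. Section 5 discusses limitations and open questions. Appendices B and C contain the estimates for two subsystems.

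## 3. Realisation of graphs by choice of time constants

We call $\phi(x_i)$ the *output* of a cell and denote it by the corresponding capital letter. We specify $W$ by giving the *drive* $\sum_jw_{ij}\phi(x_j)$ of each cell as an affine function of the outputs. Constant terms come from a bias cell, which is driven by its own output and rests at $1$. Its output is unaffected by perturbations smaller than $\frac14$.

Most cells are used as switches, through the following observation. A cell with drive at least $1$ increases at speed at least $1/(4\tau_i)$ wherever $x_i\le\frac34$. Its output therefore cannot decrease, and reaches $1$ in finite time if the drive stays at least $1$. Likewise, under a drive of at most $0$ the output cannot increase, and reaches $0$ in finite time. This holds for every time constant, and we use it without further comment.

Sensitivity comes from small subsystems that we call *triggers*. For a small constant $\eta>0$, put

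$$g(u)=\frac{\psi(\eta u)}{\psi(\eta)},\qquad F(u)=\frac{g(u)-g'(1)u}{1-g'(1)},\qquad \kappa=\frac{1-g'(1)}{g'(1)}.$$

Both functions are odd, $g(1)=F(1)=1$, and $F'(\pm1)=0$. Write $x=\frac12+\eta u$ and $y=\frac12+\eta v$. A *rigid trigger* is one cell $x$ with

$$\tau_x\dot u=\kappa\,(F(u)-\lambda-h), \tag{3}$$

where $\lambda\in(-1,0)$. A *tunable trigger* is a pair of cells $x,y$ with

$$\tau_x\dot u=\kappa\,(F(u)-g(v)),\qquad \tau_y\dot v=g(u)-v+h. \tag{4}$$

We call $h$ the *gate* and $\sigma=g(u)$ the *signal*. We have $\kappa F(u)=-u+g(u)/g'(1)$, and $g(u),g(v)$ are affine in $\phi(x),\phi(y)$. So (3) and (4) have the form (1) whenever $h$ is affine in the outputs, with weights independent of $\tau$. Distances are measured in the variables $x,y$.

**Lemma 3.1.** *There are constants $\eta>0$, $c_*>0$ and $\delta_0\in(0,\frac14)$, and a positive locally Lipschitz function $\Theta$ on $(0,\infty)$ with*

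$$\Theta(1)\ge\delta_0,\qquad \Theta(T)\sim c_*/T\quad\text{as }T\to\infty,$$

*such that the following holds. Each trigger has a rest state and a fired state for $h=0$, and a blocked state for $h=12$. All three are permanent sinks. The signal is negative at the rest and blocked states, and has a value $\sigma^\infty\ge1$ at the fired state. For any time constants and any continuous gate $h(t)\in[0,12]$:*

- **(T1)** *A solution starting within $\delta_0$ of the rest or blocked state has $|\sigma|\le5$. If eventually $h=12$, it tends to the blocked state.*
- **(T2)** *A solution starting within $\delta_0$ of the blocked state has $\sigma<0$ for all time. If eventually $h=0$, it tends to the rest state.*
- **(T3)** *If $h\equiv0$, a solution starting within $\delta_0$ of the rest state either fires, meaning that it tends to the fired state, or has $\sigma<0$ for all time. In the second case it tends to the rest state, except for a null set of initial conditions.*
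- **(T4)** *For a tunable trigger, the distance from the rest state to the basin of the fired state is $\Theta(\tau_y/\tau_x)$. For a rigid trigger it is independent of $\tau_x$, and can be given any value in $(0,\delta_0)$ by choice of $\lambda$.*

The proof is in Appendix B. Property (T2) is the delicate one: a trigger can be released at any speed without firing, however small its threshold.

Let $E$ be a graph, partitioned into rigid edges $E_r$ and tunable edges $E_t$. Each vertex $i$ gets a *state cell* $s_i$. Each edge $e=(i,j)\in E$ gets an *arbiter cell* $a_e$ and a trigger of the corresponding type, with signal $\sigma_e$ and gate $12(1-S_i)$. Let $d_e$ be the distance in (T4). Thus $d_e\in(0,\delta_0)$ is prescribed for $e\in E_r$, and

$$d_e=\Theta(\tau_{y_e}/\tau_{x_e})\quad\text{for }e\in E_t.$$

Define $\Delta_e=A_e-2\sum_f A_f$, where the sum is over the other edges with the same source as $e$. For $e=(i,j)$ and each vertex $k$, the drives are

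$$\begin{aligned}
a_e:&\quad K\big(R_e-b_e+200\Delta_e-210(1-S_i)\big),\\
s_k:&\quad 8S_k-8\sum_{l\ne k}S_l+10\sum_{f\text{ into }k}\Delta_f-1.
\end{aligned} \tag{5}$$

In this section the *request* $R_e$ equals $\sigma_e$. The constants $K\ge2$ and $b_e\in(0,\frac14)$ are chosen in Section 3.1, independently of $\tau$. There are $1+N+2|E_r|+3|E_t|$ cells in total.

At the point $\xi_i$, the triggers of edges out of $i$ are at rest and all other triggers are blocked. We set $S_i=1$ and all other state and arbiter outputs to $0$, and each state and arbiter cell equals its resulting drive.

**Theorem 3.2.** *The points $\xi_1,\dots,\xi_N$ are permanent sinks. For every $\tau\in(0,\infty)^n$ and every $\delta\in(0,\delta_0]$,*

$$G(\tau,\delta)=\{e\in E: d_e<\delta\},$$

*and this realisation is almost complete.*

Taking $E_t=\emptyset$ gives a realisation of any graph that holds for all time constants. Making every pair a tunable edge gives the opposite extreme.

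**Corollary 3.3.** *For each $N\ge2$ there is one weight matrix with $3N^2-2N+1$ cells and permanent sinks $\xi_1,\dots,\xi_N$ that has the following property. For every graph $G$ and all numbers $d_{ij}\in(0,\delta_0)$, $(i,j)\in G$, there are time constants for which*

$$\delta^{ij}_{th}=d_{ij}\ \text{ if }(i,j)\in G,\qquad \delta^{ij}_{th}\ge\delta_0\ \text{ for all other }i\ne j.$$

*The realisation is almost complete at every amplitude up to $\delta_0$.*

**Proof.** By continuity, $\Theta$ takes every value in $(0,\delta_0)$. For $e=(i,j)\in G$ choose $\tau_{y_e}$ with $\Theta(\tau_{y_e})=d_{ij}$, and set all other time constants to $1$. Apply Theorem 3.2. □

**Remark.** Thresholds are unchanged by a common scaling of $\tau$. If the numbers $\min(\delta^{ij}_{th},\delta_0)$ are locally Lipschitz in $\tau$, as they are here, they can fill an open subset of $\mathbb R^{N(N-1)}$ only if $n-1\ge N(N-1)$. Within this class, the order $N^2$ in Corollary 3.3 is optimal.

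The proof of Theorem 3.2 uses the following lemma, which says that a transition always finishes once an edge has been selected. We allow more general requests for use in Section 4.

**Lemma 3.4.** *Consider a solution starting in $B_{\delta_0}(\xi_i)$, with continuous requests satisfying $-10\le R_e\le\sigma_e$. Let $t_1\le\infty$ be the first time at which some $\Delta_e$ equals $\frac9{10}$.*

1. *Up to time $t_1$, we have $S_i=1$ and $S_k=0$ for $k\ne i$.*
2. *If $t_1<\infty$, the selected edge has the form $e=(i,j)$, and $R_e>0$ at some time before $t_1$. The state and arbiter outputs eventually equal their values at $\xi_j$, and every edge trigger tends to its state at $\xi_j$.*

**Proof.** An output $A_e$ can leave $0$ only if $R_e>0$. By (T2), the arbiter outputs of edges with source other than $i$ therefore stay at $0$. Until $t_1$, the stated outputs give $s_i$ the drive $7$ and every other state cell a drive of at most $-8+9-1=0$. This proves part 1 and the first sentence of part 2.

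Suppose that $e=(i,j)$ is selected. Below, $f$ ranges over the other edges out of $i$, and $k\ne i,j$. Let $t_2\le\infty$ be the first time at which $S_i=\frac14$.

The inequality $\Delta_e\ge\frac9{10}$ implies $A_e\ge\frac9{10}$ and $\sum_fA_f\le\frac1{20}$. While it holds and $t\le t_2$, the drive of $a_e$ is at least $K(-11+180-157.5)>1$, and each $a_f$ has negative drive. So the inequality persists on $[t_1,t_2]$. Each $S_k$ stays at $0$, where its drive is at most $\frac12-1$.

If $t_2$ were infinite, $\Delta_e$ would reach $1$. The drive of $s_j$ would then be at least $1$, so $S_j$ would reach $1$. After that the drive of $s_i$ would be at most $-1$, a contradiction. Hence $t_2<\infty$.

The output $S_i$ cannot leave $1$ while $S_j\le\frac34$, so $S_j\ge\frac34$ at some time in $[t_1,t_2]$. On this interval the drive of $s_j$ is at least $8S_j$. Hence at time $t_2$

$$S_i\le\tfrac14,\qquad S_j\ge\tfrac34,\qquad S_k=0,\qquad \sum_fA_f\le\tfrac1{20}.$$

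In this region $\Delta_e\ge-\frac1{10}$, so $s_j$ has drive at least $6-2-1-1=2$. The drives of $s_i$ and $s_k$ are negative, and that of $a_f$ is at most $K(5+10-157.5)<0$. So the solution stays in the region, $S_j$ reaches $1$, and $S_i$ and the $A_f$ reach $0$. Then $a_e$ has drive at most $K(5+200-210)<0$, and $A_e$ reaches $0$. The claim about the triggers follows from (T1) and (T2). □

**Proof of Theorem 3.2.** We prove three statements here and leave almost completeness to Section 3.1.

1. *Each $\xi_i$ is a permanent sink.*

At $\xi_i$ we have $s_i=7$, $s_k=-9$ for $k\neq i$, and $a_e<0$. These values give the stated outputs, so $\xi_i$ is an equilibrium. The state, arbiter and bias outputs are constant near $\xi_i$. The Jacobian is therefore block triangular. Its diagonal blocks are those of the triggers, together with $-1/\tau_l$ for every other cell $l$. All are stable by Lemma 3.1.

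2. *If $e=(i,j)\in E$ and $d_e<\delta$, there is a connection from $\xi_i$ to $\xi_j$.*

Perturb only the trigger of $e$, by less than $\delta$, into the basin of its fired state. No other request is positive before $t_1$. If $t_1$ were infinite, the trigger would fire and the drive of $a_e$ would eventually exceed $K/2\ge1$. Then $\Delta_e=A_e$ would reach $1$, a contradiction. So $e$ is selected. By Lemma 3.4 all drives tend to their values at $\xi_j$, and hence the solution tends to $\xi_j$.

3. *There are no other connections.*

Suppose that a solution from $B_\delta(\xi_i)$ tends to $\xi_j$, with $j\ne i$. By Lemma 3.4, $t_1<\infty$ and the selected edge is $e=(i,j)\in E$. Moreover $\sigma_e>0$ at some time before $t_1$, and until then the gate of $e$ is $0$. By (T3), this trigger started in the basin of its fired state. Hence $d_e<\delta$. □

### 3.1. Competing triggers and almost complete realisations

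When the thresholds are much smaller than $\delta$, one perturbation may fire many triggers. We must show that the arbiter cells almost always select one of them.

Put $\nu=1/(1600N)$. Choose $K\ge2$ so that $200K\phi'(x)>1$ whenever $\nu\le\phi(x)\le1-\nu$. For each nonempty set $E'$ of edges with a common source, consider the equations

$$a_e=K(\sigma_e^\infty-b_e+200\Delta_e),\qquad e\in E', \tag{6}$$

with $A_f=0$ for $f\notin E'$. By Sard's theorem we can choose the $b_e\in(0,\frac14)$ so that all solutions of all these systems are nondegenerate. The solutions are bounded, so there are finitely many. None of these choices involves $\tau$.

**Proof of almost completeness.** Fix $\tau$ and consider a solution from $B_\delta(\xi_i)$. If $t_1<\infty$, it follows an edge of $G(\tau,\delta)$. So assume $t_1=\infty$, in which case all gates are constant. After discarding the null sets in (T3), every trigger converges exponentially to a sink.

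Let $E'$ be the set of edges whose triggers fire. The other arbiter outputs stay at $0$. If $E'$ is empty, the solution tends to $\xi_i$. We show that the remaining case has measure zero.

The coupling between arbiter cells is symmetric, so the bounded function

$$V=\sum_{e\in E'}\left(\int_0^{a_e}s\,\phi'(s)\,ds-K(\sigma_e-b_e+100\Delta_e)A_e\right)$$

satisfies

$$\dot V=-\sum_{e\in E'}\tau_{a_e}\phi'(a_e)\dot a_e^2-K\sum_{e\in E'}\dot\sigma_eA_e.$$

The last sum is integrable in time. So each $\phi'(a_e)\dot a_e^2$ is integrable, and it tends to $0$ because it is uniformly continuous. Hence all outputs are constant along orbits in the $\omega$-limit set. These orbits are bounded in both time directions and have constant drives, so they are equilibria. The $\omega$-limit set is connected and (6) has finitely many solutions. The solution therefore converges to one of finitely many equilibria, at which all $\Delta_e\le\frac9{10}$.

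At this equilibrium some $A_e$ lies in $[\nu,1-\nu]$. Indeed, if all $A_e<\nu$, then (6) gives $a_e\ge K(\frac34-400N\nu)\ge1$, which is impossible. If some $A_e>1-\nu$, then every other $f\in E'$ has $\Delta_f<-\frac12$ and hence $A_f=0$. This gives $\Delta_e>\frac9{10}$, which is also impossible.

Since $\phi'(s_k)=0$ for all $k$, the Jacobian is again block triangular. The arbiter cells with $\phi'(a_e)>0$ give a diagonal block $\mathsf T^{-1}(-I+\mathsf M\Phi)$. Here $\mathsf T$ and $\Phi$ are the diagonal matrices of their time constants and slopes, and $\mathsf M$ is symmetric with diagonal entries $200K$. This block is similar to the symmetric matrix

$$\mathsf T^{-1/2}\big(-I+\Phi^{1/2}\mathsf M\Phi^{1/2}\big)\mathsf T^{-1/2}.$$

By the choice of $K$, this matrix has a positive diagonal entry and so a positive eigenvalue.

By the centre-stable manifold theorem [17, Theorem III.7], every orbit converging to such an equilibrium eventually lies in a fixed local $C^1$ manifold of positive codimension. Its initial condition lies in one of countably many preimages of this manifold under the flow, and these form a null set. □

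## 4. Families of graphs carried by one weight matrix

**Definition 4.1.** Let $\xi_1,\dots,\xi_N$ be permanent sinks for a matrix $W$. Their *repertoire* at amplitude $\delta$ is the family $\{G(\tau,\delta):\tau\in(0,\infty)^n\}$. A nonempty family of graphs is *connected under inclusion* if any two members are joined by a sequence of members, each of which contains or is contained in the next.

**Theorem 4.2.** *Let $0<\delta\le\delta_0$. A family $\mathcal F$ of graphs is a repertoire at amplitude $\delta$ if and only if it is connected under inclusion.*

For example, some matrix carries exactly the acyclic graphs on $N$ vertices, and another carries exactly the strongly connected ones. No matrix carries only the two cyclic orientations of a triangle.

The difficulty is that every $\tau$ must give a member of $\mathcal F$, including those $\tau$ at which the graph changes. We therefore let one subsystem, the *clock*, choose the graph for all vertices.

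Let $\mathcal F$ be connected under inclusion. List its members, with repetitions, as $G_1,\dots,G_M$ so that consecutive graphs are nested. Put $d=\delta/2$. The clock consists of a rigid trigger with threshold $d$ and signal $\sigma_0$, and cells $p_1,\dots,p_M$ and $o_1,\dots,o_M$ with drives

$$\begin{aligned}
p_1:&\quad \sigma_0/D_1,\\
p_k:&\quad 2+\big(10P_k-2\sigma_0-40(1-P_{k-1})\big)/D_k\qquad(k\ge2),\\
o_k:&\quad 4\sigma_0-2-L\Big(\sum_{l\le k}(1-P_l)+\sum_{l>k}P_l\Big).
\end{aligned} \tag{7}$$

In its rest state the trigger is at rest and all $P_k$ and $O_k$ vanish. When the trigger fires, the cells $p_k$ switch on in turn, but for $k\ge2$ the cell $p_k$ must start before $\sigma_0$ reaches $D_k$. The cells $o_k$ report how many succeeded.

A *run* is a solution of the clock with gate $0$ that starts within $\delta_0$ of rest and whose trigger fires. It *reads* $k$ if $O_k>0$ at some time.

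**Lemma 4.3.** *There are $D_1,\dots,D_M\in(0,\frac14)$ and $L>0$ with the following properties.*

1. *If a run reads $k$, then eventually $O_k=1$.*
2. *For each choice of time constants there is $k$ such that runs can read only $k$ or $k+1$. Initial conditions of runs that have a reading are dense among those of all runs.*
3. *For each $k$ there are time constants for which runs can read only $k$.*

The proof is in Appendix C.

**Proof of Theorem 4.2.** The proof has four parts.

1. *Every repertoire is connected under inclusion.*

Suppose that $x\in B_\delta(\xi_i)$ tends to $\xi_j$ for time constants $\tau$. A quadratic Lyapunov function gives a neighbourhood of $\xi_j$ that lies in its basin for all $\tau'$ near $\tau$. The orbit of $x$ enters this neighbourhood for all $\tau'$ close enough to $\tau$. Thus $G(\tau',\delta)\supseteq G(\tau,\delta)$ near $\tau$. The connected component of $G(\tau,\delta)$ within the repertoire is therefore locally constant in $\tau$, and hence constant.

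2. *Construction for the converse.*

Take the network of Section 3 with $E=\bigcup_kG_k$, all edges rigid and all $d_e=d$. Add the clock. Also add cells $z_e$ for $e\in E$, cells $c_1,\dots,c_N$ and one cell $y_0$, with drives

$$z_e:\ \sum_{k:\,e\in G_k}O_k,\qquad c_i:\ 2\Lambda S_i-\Lambda(1-C_i)+2\tilde\sigma-1,\qquad y_0:\ \sum_iC_i-1.$$

Here $\tilde\sigma$ is the affine function of $\sigma_0$ that equals $0$ at the rest state of the clock trigger and $1$ at its unstable equilibrium. We choose $\Lambda$ so that $\Lambda\ge2|\tilde\sigma|+2$ whenever $|\sigma_0|\le5$. The clock trigger has gate $12Y_0$, and the requests are now

$$R_e=\sigma_e-5(1-Z_e).$$

Extend $\xi_i$ by putting the clock at rest, $C_i=1$ and the other new outputs at $0$, with each cell equal to its drive. Every cell outside the triggers then has drive at most $0$ or at least $1$. As before, $\xi_i$ is a permanent sink, and Lemma 3.4 applies.

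Until $t_1$ we have $C_i=1$, all other $C_k=0$, and $Y_0=0$. So until $t_1$ the clock evolves on its own, by equations that do not depend on $i$.

3. *If $(i,j)$ is selected, the solution tends to $\xi_j$.*

By Lemma 3.4, eventually $S_j=1$, and hence $C_j=1$. Suppose that $\tilde\sigma\ge1$ for all time. Then $C_i$ stays at $1$, so $Y_0$ reaches $1$ and the clock trigger tends to its blocked state. This is a contradiction, so at some time the trigger lies below its unstable equilibrium.

Comparison with (3) at $h=0$ now gives $\limsup\tilde\sigma\le0$. Thus all $C_k$ with $k\ne j$ reach $0$, then $Y_0$ reaches $0$, and the trigger returns to rest. The outputs $P_1,\dots,P_M$, the $O_k$ and the $Z_e$ then reach $0$ in turn. Together with Lemma 3.4, this gives convergence to $\xi_j$.

4. *The repertoire is $\mathcal F$.*

Fix $\tau$, and let $\mathcal K$ be the set of readings of runs that start less than $\sqrt3\,d$ from rest. Such runs exist because $\sqrt3\,d>d$. By Lemma 4.3, $\mathcal K$ consists of one index or two consecutive indices. We claim that

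$$G(\tau,\delta)=\bigcup_{k\in\mathcal K}G_k. \tag{8}$$

Let $e=(i,j)\in G_k$ with $k\in\mathcal K$. Starting from $\xi_i$, perturb the clock by less than $\sqrt3\,d$ so that it reads $k$. Perturb the trigger of $e$ by slightly more than $d$ so that it fires. The total perturbation is smaller than $2d=\delta$. If $t_1$ were infinite, we would eventually have $Z_e=1$ and $R_e=\sigma_e$, so $\Delta_e$ would reach $1$. Hence $t_1<\infty$. Only $e$ can be selected, so $e\in G(\tau,\delta)$.

Conversely, suppose that a solution from $B_\delta(\xi_i)$ tends to $\xi_j$, with $j\neq i$. Then $e=(i,j)$ is selected, and $R_e>0$ at some time before $t_1$. This needs both $\sigma_e>0$ and $Z_e>0$. By the first condition, the trigger of $e$ was perturbed by more than $d$, so the clock was perturbed by less than $\sqrt3\,d$. By the second, $O_k>0$ before $t_1$ for some $k$ with $e\in G_k$. This in turn needs $\sigma_0>0$ at an earlier time, so the clock was following a run. Thus $k\in\mathcal K$, which proves (8).

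Consecutive graphs are nested, so the union in (8) belongs to $\mathcal F$. By part 3 of Lemma 4.3, every $G_k$ occurs. □

**Remark.** These realisations are not almost complete. For example, firing only the clock leads to a spurious state. Theorem 3.2 gives almost complete realisations of the repertoires $\{G:G^-\subseteq G\subseteq G^+\}$. We have not determined whether this is possible for every connected family.

## 5. Discussion and future directions

The networks in Corollary 3.3 share their weights, activation function and equilibria, and the same $N$ states are stable in all of them. Even so, their graphs are arbitrary. A method for extracting an ENA from a general CTRNN must therefore use more than these data. The corollary also gives a mechanism for reprogramming a network without disturbing its memory states. Slowing one inhibitory cell by a large factor $T$ opens one edge, with threshold about $c_*/T$.

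The proofs use the flat tails of $\phi$, and the tunable trigger uses the exact fold condition $F'(\pm1)=0$. It would be interesting to know what survives, uniformly in $\tau$, for the logistic function or for weights of limited precision. Another question is how many cells are needed if the time constants must select every graph but need not set each threshold exactly. Finally, our thresholds concern single perturbations of a network at rest. We have not studied how the time constants control the probabilities of noise-driven transitions.

## Appendix A. Loss of an edge under unequal time constants

**Proof of Proposition 2.4.** The network of [1] for this graph is

$$\begin{aligned}
\tau_1\dot x_1&=-x_1+2X_1+w_m(X_2+X_3), & \dot x_2&=-x_2+2X_2+w_pX_1+w_mX_4,\\
\dot x_3&=-x_3+2X_3+w_p(X_1+X_4), & \dot x_4&=-x_4+2X_4+w_pX_2+w_mX_3,
\end{aligned}$$

with $w_m=-2(1+2w_p)$. As the amplitude tends to $0$, $w_p$ tends from below to $\beta=\alpha-2\phi(\alpha)$, where $\alpha<\frac12$ solves $2\phi'(\alpha)=1$. Let $y_1\le\alpha$ be the smallest fixed point of $2\phi+w_p$. Then

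$$\xi_1=\big(2+2w_m\phi(y_1),\ y_1,\ y_1,\ (w_p+w_m)\phi(y_1)\big),$$

while at $\xi_2$ we have $X_2=1$ and $X_3=0$.

Formula (2) gives $2\phi'(\frac9{28})<1<2\phi'(\frac13)$ and $\phi(\frac13)<0.01$. Hence $\frac9{28}<\alpha<\frac13$ and $0.3<\beta<\frac13$. The function $f(x)=-x+2\phi(x)+\beta$ is nonnegative for $x\le\frac12$ and strictly increasing on $[\alpha,\frac12]$. Put $f_0=\min\{f(\frac13),\,0.3\,\phi(0.26)\}>0$. Take the amplitude so small that $w_p>\max\{0.3,\beta-f_0/2\}$. Note that $|w_m|<\frac{10}3$.

Suppose that a solution starts within $1/100$ of $\xi_1$ and tends to $\xi_2$. The regions $x_3\ge\frac12$ and $x_4\le y_1$ are forward invariant. So $x_3<\frac12$ and $X_4<0.01$ throughout. Also $x_3\ge0$ and $x_4\ge-4$.

Initially $X_2,X_3<0.05$. Let $t_*$ be the first time at which $\max(X_2,X_3)=0.15$. Until then $x_1\ge1$. Since $\tau_1\dot x_1>-6$ for $x_1\in[\frac34,1]$, we have $X_1=1$ on $[t_*,t_*+\tau_1/24]$. On this interval

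$$\dot x_3\ge f_0/2\qquad\text{whenever }x_3\ge\tfrac13\text{ or }x_4\ge0.26. \tag{9}$$

For large $\tau_1$, it follows that $x_3<\frac13$ on the first half of the interval, since otherwise $x_3$ would reach $\frac12$. In particular $X_3<0.01$ there, and $X_2(t_*)=0.15$.

On this first half, $\dot x_2\ge-x_2+2X_2+0.265$, which exceeds $0.06$ when $X_2\ge0.15$ and $x_2\le\frac34$. So $X_2=1$ after a bounded time. Then $\dot x_4\ge-x_4+0.265$, so $x_4\ge0.26$ after a further bounded time. By (9), $x_3$ then reaches $\frac13$ in bounded time. None of these bounds depends on $\tau_1$, so for large $\tau_1$ we have a contradiction. □

## Appendix B. Properties of the triggers

**Proof of Lemma 3.1.** From (2), $\psi(u)=4u-\frac{64}3u^3+O(u^5)$, so $g(u)=u+\frac{16}3\eta^2(u-u^3)+O(\eta^4)$. Hence $\kappa>0$ for small $\eta$, and

$$g(u)\to u,\qquad F(u)\to\tfrac12(3u-u^3)\qquad\text{as }\eta\to0,$$

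with all derivatives on bounded intervals. Below we use finitely many bounds on $g$, $F$ and functions built from them. These hold with room to spare in the limit and do not involve the time constants. We fix $\eta<\frac14$ so small that they all hold.

1. *Rigid triggers.*

The interval $|u|\le4$ is forward invariant. In it, $F=\lambda$ has three simple roots $u_1<-1<u_2<0<u_3$, with $g(u_3)\in(\frac32,\frac52)$. The rest state is $u_1$ and the fired state is $u_3$. As $\lambda$ increases from $-1$ to $0$, the gap $u_2-u_1$ takes every value in $(0,1)$. For $h=12$ there is a single equilibrium, which is linearly stable and lies in $(-\frac72,-3)$. The set $u<u_2$ is forward invariant for every gate. This gives (T1)–(T4) whenever $\delta_0\le\eta/2$.

2. *Coordinates for the tunable trigger.*

After rescaling time, (4) becomes

$$\dot u=F(u)-g(v),\qquad \dot v=\varepsilon\,(g(u)-v+h),\qquad \varepsilon=\frac{\tau_x}{\kappa\tau_y}.$$

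We work in the box $|u|\le4$, $|v|\le20$. It is forward invariant for all $\varepsilon$ and all gates, and $|\sigma|\le5$ in it.

For $h=0$, the rest state is $(-1,-1)$ and the fired state is $(1,1)$. At both, the Jacobian has trace $-\varepsilon$ and determinant $\varepsilon g'(1)^2$. At the origin the determinant is $\varepsilon(g'(0)^2-F'(0))<0$, so the origin is a saddle.

Put $w=F(u)-g(v)$, and write $g'(v)(g(u)-v)$ as a function $H(u,w)$. As $\eta\to0$, $H$ tends to $\frac12(u^3-u)+w$. For every $\eta$, $H(u,0)$ vanishes at $0$ and at the simple zeros $\pm1$ of $F'$. Thus

$$H(u,w)=-F'(u)m(u)+wJ(u,w),$$

with $m$ and $J$ smooth and $m(0)=0$. Moreover $m\to u/3$ and $J\to1$, with derivatives. We may therefore assume that $\frac14\le m'\le\frac12$ and that $r:=J-m'$ lies in $[\frac12,1]$. With $q=w+\varepsilon m(u)$, the equations become

$$\dot u=q-\varepsilon m(u),\qquad \dot q=(F'(u)-\varepsilon r)q+\varepsilon^2r\,m(u)-\varepsilon g'(v)h. \tag{10}$$

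The quadrant $\Omega^-=\{u<0,\ q<0\}$ is forward invariant for every gate. Indeed, $\dot q<0$ when $q=0$ and $u<0$, while $\dot u\le\varepsilon|u|/2$ in $\Omega^-$. For $h=0$, the opposite quadrant $\Omega^+$ is forward invariant by symmetry.

3. *The phase portrait for $h=0$.*

In $\Omega^-$ put $\zeta=w/(\varepsilon|m(u)|)<1$. Then $\dot u=\varepsilon|m|\zeta$ and $\dot\zeta=-F'(u)(1-\zeta)-\varepsilon\zeta(J-m'\zeta)$. The function

$$U=\int_{-1}^u\frac{F'(s)}{|m(s)|}\,ds+\varepsilon\big(-\zeta-\log(1-\zeta)\big)$$

therefore satisfies

$$\dot U=-\varepsilon^2\,\frac{\zeta^2(J-m'\zeta)}{1-\zeta}\le0,$$

with equality only at $\zeta=0$. Both terms of $U$ are nonnegative. The first tends to infinity as $u\to0$, and the second as $\zeta\to1$. By LaSalle's principle, every orbit in $\Omega^-$ tends to the rest state. By symmetry, every orbit in $\Omega^+$ fires.

Now take any solution with $u(0)<0$. If it reaches $u=0$, it does so with $q=w>0$, and enters $\Omega^+$. If it neither reaches $u=0$ nor enters $\Omega^-$, then $\dot u\ge\varepsilon|u|/4$ for all time. In that case $u\to0$, hence $v\to0$, and the solution lies on the stable manifold of the saddle. This proves (T3).

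4. *Blocking and release.*

For $h=12$ there is an equilibrium $(u_*,v_*)$ near $(-3,9)$, which is the blocked state. It is linearly stable for all $\varepsilon$ because $F'(u_*)<0$. Every solution with $h=12$ eventually has $v>7$. Since $F\le2$ on $[-2,4]$, it then eventually has $u<-2$, where $F'\le-4$. In that region, the function $\varepsilon\int_{u_*}^u(g-g(u_*))+\int_{v_*}^v(g-g(v_*))$ has derivative

$$\varepsilon\big(g(u)-g(u_*)\big)\big(F(u)-F(u_*)\big)-\varepsilon\big(g(v)-g(v_*)\big)(v-v_*).$$

This is negative away from the blocked state, which proves (T1).

Next, start within $\rho$ of $(u_*,v_*)$, with an arbitrary gate. Then $q(0)\le w(0)=O(\rho)$, uniformly in $\varepsilon$. While $q\ge0$ and $u\le-2$, (10) gives

$$\dot q\le-4q-\varepsilon^2/4,\qquad \dot u\le q+2\varepsilon.$$

Since $4q+\varepsilon^2/4\ge2\varepsilon\sqrt q$, the quantity $u+q/4+2\sqrt q$ is nonincreasing. For a small $\rho$ independent of $\varepsilon$, it starts below $-2$ whenever $q(0)\ge0$. So $u<-2$ until $q$ becomes negative, which happens in finite time. The solution then stays in $\Omega^-$, and part 3 gives (T2).

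5. *The threshold.*

Let $h=0$. Let $\theta(\varepsilon)$ be the distance in the $(u,v)$ plane from the rest state to the basin of the fired state. Let $\Gamma$ be the part of the stable manifold of the saddle that lies in the box. By part 3 and symmetry, the two open basins cover the rest of the box.

The linearisation of (10) at the saddle has positive off-diagonal entries, so one branch of the unstable manifold lies in $\Omega^+$. Points close to $\Gamma$ on that side follow this branch and fire. Hence $\theta$ is the distance from the rest state to $\Gamma$, and $0<\theta\le\sqrt2$. Along $\Gamma$, $|u|$ grows at least exponentially in backward time. So $\Gamma$ is a compact arc of the stable manifold, which depends smoothly on $\varepsilon$. It follows that $\theta$ is locally Lipschitz.

Put $c=|m(-1)|/g'(1)$, and fix a small $\gamma>0$. Within $O(\varepsilon)$ of the rest state,

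$$q=-g'(1)(v+1+c\varepsilon)+O(\varepsilon^2).$$

For small $\varepsilon$, the disc of radius $(c-\gamma)\varepsilon$ about the rest state therefore lies in $\Omega^-$. On the other hand, the point $(-1,-1-(c+4\gamma)\varepsilon)$ has $q\ge2\gamma\varepsilon$. Along its orbit, while $q>0$ and $-1\le u\le0$, the variable $u$ increases and

$$\frac{dq}{du}=F'(u)\frac{q}{q+\varepsilon|m|}-\varepsilon r.$$

This is at least $-\varepsilon$, so $q\ge\gamma\varepsilon$ up to $u=-1+\gamma$. From there to $u=0$, $F'$ has a positive lower bound. Hence $dq/du>0$ at $q=\gamma\varepsilon$ if $\varepsilon$ is small. The orbit thus reaches $u=0$ with $q>0$, and fires. We conclude that $\theta(\varepsilon)\sim c\varepsilon$ as $\varepsilon\to0$.

The lemma follows with $\Theta(T)=\eta\,\theta(1/(\kappa T))$, $c_*=\eta c/\kappa$ and $\delta_0=\min\{\eta/2,\eta\rho,\Theta(1)\}$. □

## Appendix C. Properties of the clock

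**Proof of Lemma 4.3.** Rescale time so that the clock trigger satisfies $\dot u=F(u)-\lambda$. Write $\sigma$ for $\sigma_0$ and $\tau_k$ for the rescaled time constant of $p_k$. Put $T_k=\max(\tau_1,\dots,\tau_k)$.

In every run, $\sigma$ starts below $-\frac14$ and increases to $\sigma^\infty\in(\frac32,\frac52)$. There are constants $\gamma_0,\gamma_1>0$ such that $\dot\sigma\le\gamma_1$ always, and $\dot\sigma\ge\gamma_0$ when $|\sigma|\le\frac14$.

We will take $D_1\le g(u_2)-g(u_1)$, with $u_1,u_2$ as in Appendix B. The lag $\ell=\sigma-D_1p_1$ then starts in $[0,6]$, and it satisfies $\dot\ell=\dot\sigma-\ell/\tau_1$. The signal takes a time of at least $t_0=1/(4\gamma_1)$ to go from $-\frac14$ to $0$. So when $0\le\sigma\le\frac14$,

$$\gamma_0\tau_1\big(1-e^{-t_0/\tau_1}\big)\le\ell\le6e^{-t_0/\tau_1}+\gamma_1\tau_1.$$

Hence there is a constant $\gamma_2\ge4$, independent of the $D_k$ and the time constants, with

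$$\min(\tau_1,1)/\gamma_2\le\ell\le\gamma_2\tau_1\qquad\text{when }0\le\sigma\le\tfrac14. \tag{11}$$

We will also take $1/\gamma_2>D_2>\dots>D_M$ and, if $M\ge2$, $D_1\le D_M/4$. In the next two claims, the positive constants $\mu_k$ and $\mu_k'$ depend only on $D_2,\dots,D_k$ and the trigger.

*Claim 1. If $P_{k+1}$ is ever positive in some run, then $T_k\le\mu_kD_{k+1}$.*

All $P_l$ vanish while $\sigma\le0$. For $l\ge2$, the drive of $p_l$ at $P_l=0$ is positive only if $\sigma<D_l$ and $P_{l-1}>\frac12$. So each of $P_1,\dots,P_k$ must rise from $0$ to above $\frac12$ while $0\le\sigma<D_{k+1}$. This period lasts at most $D_{k+1}/\gamma_0$.

For $l=1$ we obtain $\ell<D_{k+1}$ at some time in this period, so $\tau_1\le\gamma_2D_{k+1}$ by (11). For $2\le l\le k$, the cell crosses $[\frac14,\frac12]$ with $\tau_l\dot p_l\le2+10/D_l$. So $\tau_l\le4(2+10/D_l)D_{k+1}/\gamma_0$.

*Claim 2. If $T_k\le\mu_k'$, then eventually $P_1=\dots=P_k=1$ in every run.*

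For $k=1$ this holds for all $\tau_1$. Let $k\ge2$ and let $T_k$ be small. By (11), $P_1=1$ from the time at which $\sigma=D_k/4+\gamma_2\tau_1$. For $2\le l\le k$, the drive of $p_l$ is at least $1$ when $P_{l-1}=1$ and $\sigma\le D_k/2$. Since $p_l\ge-50/D_l$, its output then reaches $1$ within a time $\tau_l\log(4+200/D_l)$. It stays there, because its drive is then at least $2$. If $T_k$ is small enough in terms of $D_2,\dots,D_k$, all of this finishes before $\sigma=D_k/2$.

*Choice of constants.* Choose $D_2,D_3,\dots,D_M$ in turn so that $\mu_kD_{k+1}\le\mu_k'$, and then choose $D_1$. The two claims combine to give

$$P_{k+1}>0\text{ at some time in some run}\ \Longrightarrow\ P_1=\dots=P_k=1\text{ eventually in every run}. \tag{12}$$

Call $(1,\dots,1,0,\dots,0)$, with $k$ ones, the $k$th *pattern* of the outputs $P_l$. At this pattern, and for $\frac12\le\sigma\le5$, the drives of $p_1,\dots,p_k$ are at least $2$ and the others are at most $-2$. Choose $\nu'>0$ so that, for every $k$, these drives remain above $1$ and below $0$ respectively when each output is within $\nu'$ of the pattern. Set $L=18/\nu'$.

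*Part 1.* If a run reads $k$, the drive of $o_k$ is positive at some time. At that time $\sigma>\frac12$ and the outputs are within $\nu'$ of the $k$th pattern. They then move monotonically to that pattern and reach it. Eventually $\sigma\ge\frac32$, so $O_k$ reaches $1$. Conversely, a run that settles at the $k$th pattern reads $k$.

*Part 2.* Let $k\ge1$ be the largest index for which $P_1=\dots=P_k=1$ eventually in every run. By (12), $P_l\equiv0$ in every run for $l\ge k+2$. So only $k$ or $k+1$ can be read.

If $k=M$, every run reads $k$. Otherwise, consider late times, when $P_k=1$ and $\frac32\le\sigma\le\frac52$. The drive of $p_{k+1}$ is negative for $P_{k+1}\le\frac15$ and at least $2$ for $P_{k+1}\ge\frac12$. A run without a reading must therefore keep $P_{k+1}$ in $(\frac15,\frac12)$. There $\phi'\ge\frac45$ by convexity, so $-1+10\phi'/D_{k+1}>1$. Two runs that differ only in $p_{k+1}(0)$ cannot both stay in this range, since they would separate exponentially. This proves the density statement.

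*Part 3.* Take $T_k\le\mu_k'$. If $k=M$, Claim 2 finishes the proof. Otherwise, in every run $p_{k+1}\le0$ until $\sigma=0$. Its output can leave $0$ only during the following period of length at most $D_{k+1}/\gamma_0$, in which its drive is at most $2+10/D_{k+1}$. For sufficiently large $\tau_{k+1}$, the cell cannot reach $\frac14$ in that period. Every run then settles at the $k$th pattern. □
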